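\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,palatino,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{The mean absolute deviation of the sum in sampling without replacement: a sharp Khintchine--Kahane inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_P$ be the sum of $k\le n/2$ elements drawn without replacement from a population $P$ of $n$ vectors that lie in a normed space and add up to zero. We determine the minimum of $(\Exp\|X_P\|)^2/\Exp\|X_P\|^2$, and all minimizers, for every $k$ and every normed space, once $n$ exceeds an absolute constant. The minimizer is $(1,-1,0,\ldots,0)$ when $n\ge 2k+2$, while $n=2k+1$ and $n=2k$ each have a minimizer of their own. For real populations, the formula for the minimum holds for all $n\ge 200$. We also obtain the best constant in the $L_1$--$L_2$ Khintchine--Kahane inequality for biased Bernoulli variables.
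\end{abstract}

\noindent\emph{Keywords}: sampling without replacement; mean absolute deviation; Khintchine--Kahane inequality; Johnson graph; Kneser graph

\noindent\emph{MSC (2020)}: 60E15; 62D05; 46B09

\section{Introduction}
\subsection{Notation}
Throughout, $n\ge 3$ and $1\le k\le n/2$ are integers, and $\binom{[n]}{k}$ is the family of $k$-subsets of $[n]=\{1,\ldots,n\}$. We put
\[
\ell=n-k,\qquad c=\frac{k\ell}{n(n-1)},\qquad \varepsilon=\frac1{\ell-1},\qquad
\kappa=\frac{n(n-1)}{2k(\ell-1)}=\frac{1+\varepsilon}{2c}.
\]
A \emph{population} is a list $P=(x_1,\ldots,x_n)$ of vectors in a real normed space with $\sum_i x_i=0$. Its \emph{sample sum} is $X_P=\sum_i\xi_ix_i$, where $\xi_i$ is the indicator that $i$ belongs to a uniformly random $\mathbb I\in\binom{[n]}{k}$. Passing to the complement of $\mathbb I$ only changes the sign of $X_P$, so the assumption $k\le n/2$ is no restriction. For $P\ne0$ we set
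\[
\Lambda(P)=\frac{(\Exp\|X_P\|)^2}{\Exp\|X_P\|^2}.
\]
We write $|y|_2$ for the Euclidean norm of a real population $y$, so that $\Exp X_y^2=c|y|_2^2$. The positive and negative parts of a number $t$ are $t^+$ and $t^-$.

\subsection{Related work and main results}
Ai, Ku\v{z}elka and Pelekis~\cite{AKP} derive tail bounds for $X_P$ from estimates on the mean absolute deviation $\Exp|X_P|$, which is Schur convex in $P$. They consider real populations with $\sum_i|x_i|=2\alpha$. In this class the mean absolute deviation is smallest at a two-valued population, and it is \emph{largest} at $(\alpha,-\alpha,0,\ldots,0)$, which majorizes all the others. Which population has the smallest mean absolute deviation if one prescribes the variance instead? In other words, what is the minimum of $\Lambda$? We shall see that, for all but one value of $k\le n/2$, the former maximizer becomes the minimizer when $n$ is large.

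For sums of independent random signs the corresponding minimum is $1/2$. This is due to Szarek~\cite{Szarek} for real coefficients, and to Lata{\l}a and Oleszkiewicz~\cite{LO} for coefficients in a normed space. The method of~\cite{LO} was recently adapted to samples that contain exactly half of the population.

\begin{theorem}[Ivanisvili--Xie~\cite{IX}]\label{thm_IX}
If $n=2k\ge4$, then the minimum of $\Lambda$ over non-zero real populations is $\frac{n-2}{2(n-1)}$.
\end{theorem}

For other sample sizes, the best general estimate that we know of comes from the recent work on the Manickam--Mikl\'os--Singhi conjecture. The following is a special case of~\cite[Corollary~8]{IKT}; see also~\cite[Sections~3.2 and~3.3]{Liu}.

\begin{theorem}[Iarovikova--Kupavskii--Tian~\cite{IKT}]\label{thm_IKT}
If $2\le k\le n/2$ and $P$ is a real population, then
\[
(\Exp X_P^+)^2\ge\frac{k(n-k-1)}{n(n-1)}\,\Exp (X_P^+)^2 .
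\]
\end{theorem}

Adding these bounds for $P$ and $-P$ gives $\Lambda(P)\ge 2c(1-1/\ell)$ for real populations, whereas $\Lambda(1,-1,0,\ldots,0)=2c$. In the range $6k\ell\le n(n+1)$, which is roughly $k\le 0.21n$, this gap can be closed for real populations by the fourth moment estimate of Fan and Chen~\cite[Lemma~3.4]{FC}. Our main result closes it for every sample size and in every normed space. Define
\[
\gamma(n,k)=\frac{2k(n-k)}{n(n-1)}\cdot
\begin{cases}
1,& n\ge 2k+2,\\[2pt]
1-\frac{1}{(n-2)^2},& n=2k+1,\\[2pt]
1-\frac2n,& n=2k.
\end{cases}
\]

\begin{theorem}\label{thm_main}
There is an absolute constant $n_0$ such that, for $n\ge n_0$ and $1\le k\le n/2$, every population $P$ in every normed space satisfies
\begin{equation}\label{main}
(\Exp\|X_P\|)^2\ \ge\ \gamma(n,k)\cdot\Exp\|X_P\|^2 .
\end{equation}
Equality holds if and only if $P$ is a permutation of $(q_1x,\ldots,q_nx)$ for some vector $x$, where
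\[
(q_1,\ldots,q_n)=
\begin{cases}
(1,-1,0,\ldots,0),& n\ge 2k+2,\\
(k-1,k-1,0,-1,\ldots,-1),& n=2k+1,\\
(k-1,k-1,-1,\ldots,-1),& n=2k.
\end{cases}
\]
\end{theorem}

Some lower bound on $n$ is necessary, since~\eqref{main} fails for $(n,k)=(12,4)$. We do not compute $n_0$ for general normed spaces, but we show in Appendix~\ref{app} that real populations satisfy~\eqref{main} whenever $n\ge200$.

The first step of the proof is an estimate without any condition on $n$. Its real case is the consequence of Theorem~\ref{thm_IKT} noted above.

\begin{theorem}\label{thm_all}
For $n\ge3$ and $1\le k\le n/2$, every population $P$ in every normed space satisfies
\[
(\Exp\|X_P\|)^2\ \ge\ \frac{2k(n-k-1)}{n(n-1)}\cdot\Exp\|X_P\|^2 .
\]
\end{theorem}

Letting $n\to\infty$, we extend the theorem of Lata{\l}a and Oleszkiewicz to biased coins. Inequalities of this type, with constants that are optimal up to a universal factor, are due to Oleszkiewicz~\cite{Ole}.

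\begin{corollary}\label{cor}
Let $B_1,\ldots,B_m$ be independent Bernoulli variables of mean $p\in(0,1)$, let $v_1,\ldots,v_m$ be vectors in a normed space, and let $S=\sum_i(B_i-p)v_i$. Then
\[
(\Exp\|S\|)^2\ge 2p(1-p)\cdot\Exp\|S\|^2 ,
\]
and the constant is best possible for every $p$.
\end{corollary}

\subsection{Organization}
Section~\ref{sec_all} contains the proofs of Theorem~\ref{thm_all} and Corollary~\ref{cor}. Theorem~\ref{thm_main} is proved in Section~\ref{sec_main}, where we first show that a nearly extremal population has two dominant elements, and then analyse such populations exactly. Section~\ref{sec_end} discusses small populations. The explicit threshold for real populations is obtained in Appendix~\ref{app}.

\section{Proof of Theorem~\ref{thm_all}}\label{sec_all}
We regard random variables as functions on $\binom{[n]}{k}$, with inner product $\langle g,h\rangle=\Exp(g\bar h)$. Two $k$-sets are \emph{adjacent} if they share $k-1$ elements. Let $Lg(F)$ be the sum of $g(F)-g(G)$ over the sets $G$ adjacent to $F$, and let $Kg(F)$ be the average of $g$ over the $k$-sets disjoint from $F$. Both operators are self-adjoint, and
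\begin{equation}\label{dirichlet}
\langle g,Lg\rangle=\frac12\,\Exp\sum_{G\text{ adjacent to }\mathbb I}|g(\mathbb I)-g(G)|^2 .
\end{equation}
For $0\le j\le k$, \emph{level $j$} is the space of polynomials of degree at most $j$ in $\xi_1,\ldots,\xi_n$ that are orthogonal to all polynomials of degree less than $j$. The levels form an orthogonal decomposition of the space of all functions, and real sample sums lie on level $1$. We use the classical spectra of the Johnson and Kneser graphs (see~\cite[Chapter~6]{GM}): on level $j$, the operators $L$ and $K$ act as multiplication by
\[
\lambda_j=j(n+1-j)\qquad\text{and}\qquad \pi_j=(-1)^j\binom kj\Big/\binom{\ell}{j},
\]
respectively. Define operators $M$ and $R$ by
\begin{equation}\label{defM}
Mg=\frac12\Big(\frac{\ell}{k}Kg-g\Big)+\frac{ng-Lg}{2(\ell-1)},\qquad Rg=\kappa\,\Exp g-g-Mg .
\end{equation}
Up to an affine change, $M$ is the operator used in~\cite[Section~3.3]{Liu} to derive Theorem~\ref{thm_IKT}. We apply it to norms, in the manner of~\cite{LO}.

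\begin{lemma}\label{lem_R}
The operator $R$ annihilates polynomials of degree at most $2$, and for every $g$,
\[
0\le\langle g,Rg\rangle\le\frac{\langle g,Lg\rangle}{2(\ell-1)} .
\]
\end{lemma}
\begin{proof}
On level $j$, the eigenvalue of $M$ is $m_j=\frac12(\frac{\ell}{k}\pi_j-1)+\frac{n-\lambda_j}{2(\ell-1)}$. Substitution gives $m_0=\kappa-1$ and $m_1=m_2=-1$, so $R$ vanishes on these levels. For $3\le j\le k$ we have $\lambda_j\ge\lambda_2$ and $-k/\ell\le\pi_j\le\pi_2$. Hence the eigenvalue $-1-m_j$ of $R$ lies between $0$ and $\frac{\lambda_j}{2(\ell-1)}$.
\end{proof}

\begin{lemma}\label{lem_pos}
For every population $P$, the function $f=\|X_P\|$ satisfies $Lf\le nf$ and $Mf\ge0$ pointwise.
\end{lemma}
\begin{proof}
Fix $F$, and choose a linear functional $\varphi$ of norm at most one such that $Y=\varphi(X_P)$ satisfies $Y(F)=f(F)$. Since $f\ge|Y|$ everywhere and $Y$ lies on level $1$, we get $Lf(F)\le LY(F)=nf(F)$ and $Kf(F)\ge-KY(F)=\frac{k}{\ell}f(F)$.
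\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_all}]
With $f=\|X_P\|$, definition~\eqref{defM} gives
\begin{equation}\label{slack}
\kappa(\Exp f)^2-\Exp f^2=\langle f,Mf\rangle+\langle f,Rf\rangle .
\end{equation}
Both terms on the right are non-negative, by Lemmas~\ref{lem_R} and~\ref{lem_pos}.
\end{proof}

For later use, note that a real sample sum $Y$ satisfies $0\le\langle M|Y|,Y^2\rangle=\langle|Y|,\kappa\Exp Y^2-Y^2\rangle$, by the same two lemmas. That is,
\begin{equation}\label{third}
\Exp|Y|^3\le\kappa\,\Exp Y^2\cdot\Exp|Y| .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor}]
Replacing $B_i$ by $1-B_i$ if necessary, assume $p\le1/2$. Append $n-m$ zeros to $v_1,\ldots,v_m$, subtract the mean of the resulting list, and take $k=\lfloor pn\rfloor$. The sample sum is $\sum_{i\le m}(\xi_i-k/n)v_i$. As $n\to\infty$, the law of $(\xi_1,\ldots,\xi_m)$ tends to that of $(B_1,\ldots,B_m)$, so Theorem~\ref{thm_all} gives the inequality. Equality holds when $m=2$ and $v_1=-v_2$.
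\end{proof}

\section{Proof of Theorem~\ref{thm_main}}\label{sec_main}
Write $\gamma=\gamma(n,k)$. We first check that the three listed populations $q$ give equality. In the first and third cases, $|X_q|$ has a single non-zero value, which it takes with probability $\gamma$. In the second case, $X_q$ is negative exactly when $\xi_1=\xi_2=0$. This gives $\Exp|X_q|=4ck(k-1)/(2k-1)$, while $\Exp X_q^2=2ck(k-1)$, so again $\Lambda(q)=\gamma$.

Suppose that the theorem is false. Then, along a sequence $n\to\infty$, there are sample sizes $k$, normed spaces, and non-zero populations $P$ that satisfy $\Lambda(P)\le\gamma$ and are not of the listed form. All asymptotic notation refers to this sequence, and $n$ is assumed to be large. We make no assumption on $k/n$, so $c$ may tend to zero.

Put $f=\|X_P\|$, and scale $P$ so that $\Exp f=\Exp f^2=:\mu$. Then $\mu=\Lambda(P)\le2c$. By~\eqref{slack},
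\begin{equation}\label{small}
1\le\kappa\mu\le1+\varepsilon,\qquad \langle f,Mf\rangle\le\varepsilon\mu,\qquad\langle f,Rf\rangle\le\varepsilon\mu .
\end{equation}
We extract the structure of $P$ from these inequalities. For independent signs, a stability version of Szarek's inequality was proved by De, Diakonikolas and Servedio~\cite{DDS}.

\subsection{Two dominant elements}
The first lemma says that $f$ is close to an indicator function.

\begin{lemma}\label{lem_bool}
We have $\Exp(f\,|f-1|)=o(\mu)$.
\end{lemma}
\begin{proof}
Let $h=(f-\kappa\mu)^+$. By Lemma~\ref{lem_R}, formula~\eqref{dirichlet} and Lemma~\ref{lem_pos},
\[
\langle h,Rh\rangle\le\frac{\langle h,Lh\rangle}{2(\ell-1)}\le\frac{\langle f,Lf\rangle}{2(\ell-1)}\le\frac{n\mu}{2(\ell-1)}\le2\mu .
\]
Moreover, $0\le\langle h,Mf\rangle=-\Exp h^2-\langle h,Rf\rangle$. The Cauchy--Schwarz inequality for $R$, together with~\eqref{small}, gives $\Exp h^2\le\sqrt{2\varepsilon}\,\mu$. Since $\Exp(f(f-1))=0$, we conclude that
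\[
\Exp(f\,|f-1|)=2\,\Exp(f(f-1)^+)\le2\,\Exp(fh)+2\varepsilon\mu\le2\big((2\varepsilon)^{1/4}+\varepsilon\big)\mu .\qedhere
\]
\end{proof}

Next we show that a single functional captures almost all of $\Exp f^2$. Let $s$ be the maximum of $|\varphi(P)|_2$ over the functionals $\varphi$ of norm at most one, where $\varphi(P)=(\varphi(x_1),\ldots,\varphi(x_n))$. Since $cs^2\le\Exp f^2\le2c$, we have $s^2\le2$.

\begin{lemma}\label{lem_weak}
We have $s^2=2-o(1)$.
\end{lemma}
\begin{proof}
The off-diagonal entries of $M$ are non-negative. Therefore
\begin{equation}\label{compare}
g\le h\ \text{ and }\ g(F)=h(F)\quad\Longrightarrow\quad Mg(F)\le Mh(F).
\end{equation}
Let $\chi(t)=t^2$ for $|t|\le2$ and $\chi(t)=4|t|-4$ otherwise. This function is even, convex and $4$-Lipschitz. It satisfies $\chi(t)\le t^2$, $\chi(t)\le t\chi'(t)$ and $\chi(t+u)\le\chi(t)+\chi'(t)u+u^2$.

Fix $F$, take $\varphi$ and $Y$ as in the proof of Lemma~\ref{lem_pos}, and put $y=\varphi(P)$ and $t=Y(F)=f(F)$. We have $\chi(f)\le\chi(Y)+4(f-|Y|)$, with equality at $F$. Since $M|Y|\ge0$, it follows from~\eqref{compare} that
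\begin{equation}\label{w1}
M[\chi(f)](F)\le M[\chi(Y)](F)+4Mf(F).
\end{equation}
If $t\le2$, then $\chi(Y)\le Y^2$ with equality at $F$, so~\eqref{compare} and Lemma~\ref{lem_R} give
\begin{equation}\label{w2}
M[\chi(Y)](F)\le\kappa cs^2-t^2 .
\end{equation}
For arbitrary $t$, we have
\[
n\chi(t)-L[\chi(Y)](F)\le n\chi(t)-nt\chi'(t)+\sum_{i\in F,\,j\notin F}(y_i-y_j)^2\le ns^2 .
\]
On the $k$-sets disjoint from $F$, the function $Y$ has mean $-kt/\ell$ and variance at most $ks^2/\ell$. Hence $K[\chi(Y)](F)\le\chi(kt/\ell)+ks^2/\ell\le\frac k\ell(\chi(t)+s^2)$. Together these two bounds give
\begin{equation}\label{w3}
M[\chi(Y)](F)\le\Big(\frac12+\frac{n}{2(\ell-1)}\Big)s^2\le5 .
\end{equation}
Using~\eqref{w2} for $t\le2$ and~\eqref{w3} for $t>2$, we obtain $M[\chi(Y)](F)\le\kappa cs^2-1+6|t-1|$ in all cases. Insert this in~\eqref{w1}, multiply by $f(F)$, and average over $F$. By~\eqref{small},
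\[
0\le\langle Mf,\chi(f)\rangle=\langle f,M[\chi(f)]\rangle\le(\kappa cs^2-1)\mu+6\,\Exp(f\,|f-1|)+4\varepsilon\mu .
\]
Since $\kappa c\to1/2$, Lemma~\ref{lem_bool} finishes the proof.
\end{proof}

The next two lemmas concern arbitrary real populations.

\begin{lemma}\label{lem_char}
Let $y$ be a real population. Put $z_j=\exp(2\pi\mathrm{i}y_j)$, $\zeta=\frac1n\sum_jz_j$ and $V=n(1-|\zeta|^2)$. Then
\[
|\Exp\exp(2\pi\mathrm{i}X_y)|^2\le\frac1{1+cV}.
\]
\end{lemma}
\begin{proof}
The function $g=\exp(2\pi\mathrm{i}X_y)$ satisfies $Lg=gQ$, where
\[
Q(F)=k\ell-\Big(\sum_{i\in F}\bar z_i\Big)\Big(\sum_{j\notin F}z_j\Big).
\]
Thus $\langle g,Lg\rangle=\Exp Q=c\sum_{i,j}(1-\bar z_iz_j)=cnV$. If $G$ is obtained from $F$ by exchanging $i$ for $j$, then
\[
|Q(F)-Q(G)|\le(k+\ell)|z_i-z_j|=n|g(F)-g(G)| .
\]
Since $\lambda_j\ge n$ for $j\ge1$, formula~\eqref{dirichlet} yields
\[
\operatorname{Var}Q\le\tfrac1n\langle Q,LQ\rangle\le n\langle g,Lg\rangle=cn^2V .
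\]
Finally, $\Exp(gQ)=\Exp(Lg)=0$. The Cauchy--Schwarz inequality for the covariance now gives $|\Exp g|^2(cnV)^2\le(1-|\Exp g|^2)\,cn^2V$, which implies the claim.
\end{proof}

Let $\psi(t)=|t|(|t|-1)^2$, and consider the real populations
\[
u_-=(1,-1,0,\ldots,0),\qquad u_+=(1,1,0,\ldots,0)-\tfrac2n(1,\ldots,1).
\]

\begin{lemma}\label{lem_lattice}
Let $n\ge200$ and $\eta\in[0,1]$. Let $y$ be a real population such that $1.96\le|y|_2^2\le2$ and $\Exp\psi(X_y)\le c\eta^2/50$. Then some permutation of $y$ or of $-y$ is within Euclidean distance $0.27\eta$ of $u_-$ or of $u_+$.
\end{lemma}
\begin{proof}
Considering $|t|\le\frac12$ and $|t|\ge\frac12$ separately, we see that $\psi(t)\ge\frac12\operatorname{dist}(t,\mathbb Z)^2$. Hence $1-\cos(2\pi t)\le4\pi^2\psi(t)$, and so $|\Exp\exp(2\pi\mathrm{i}X_y)|\ge1-0.79c\eta^2$. Since $c\eta^2\le0.252$, Lemma~\ref{lem_char} and convexity give
\[
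cV\le(1-0.79c\eta^2)^{-2}-1\le2.22\,c\eta^2 .
\]
In particular $|\zeta|\ge0.99$. Write $\zeta=|\zeta|\exp(2\pi\mathrm{i}\vartheta)$ and $y_j=\vartheta+m_j+\delta_j$, with $m_j\in\mathbb Z$ and $|\delta_j|\le\frac12$. Then
\[
\sum_j\sin^2(\pi\delta_j)=\frac n2(1-|\zeta|)=\frac{V}{2(1+|\zeta|)}\le\frac9{16}\eta^2\le\eta^2\sin^2(0.27\pi).
\]
It follows that $|\delta_j|\le0.27$ for all $j$, and then the concavity of the sine gives $|\delta|_2\le0.27\eta$.

Let $\bar m$ be the mean of the $m_j$, and let $m^\circ=(m_j-\bar m)_j$. Centering is an orthogonal projection, so $|y-m^\circ|_2\le0.27\eta$. Hence $1.27\le|m^\circ|_2^2\le2.84$. Changing $\vartheta$ by an integer, we may assume that $|\bar m|\le\frac12$. Then $|m_j-\bar m|\ge|\bar m|$ for every $j$, and thus
\[
|m|_2^2=|m^\circ|_2^2+n\bar m^2\le2|m^\circ|_2^2<6 .
\]
Consequently $|\sum_jm_j|\le5$ and $n\bar m^2\le25/n\le1/8$, which gives $1<|m|_2^2<3$. So $m$ has exactly two non-zero entries, each equal to $\pm1$, and $m^\circ$ is the required vector.
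\end{proof}

We return to $P$. Choose $\varphi$ attaining $s$, and let $Y=\varphi(X_P)$. Since $\Exp|Y|\le\mu\le2c$, inequality~\eqref{third} and Lemma~\ref{lem_weak} give
\[
\Exp\psi(Y)=\Exp|Y|^3-2\,\Exp Y^2+\Exp|Y|\le2c(\kappa cs^2+1)-2cs^2=o(c).
\]
Thus Lemma~\ref{lem_lattice} applies to $\varphi(P)$ with $\eta=o(1)$. After permuting $P$ and passing to a subsequence, we have
\begin{equation}\label{cases}
\|x_1-x_2\|\ge2-o(1)\qquad\text{or}\qquad\|x_1+x_2\|\ge2-o(1).
\end{equation}

To treat these two cases, put $d=\frac12(x_1-x_2)$ and $v=\frac{n}{2(n-2)}(x_1+x_2)$. Then
\begin{equation}\label{decomp}
P=u_+v+u_-d+(0,0,w_3,\ldots,w_n),\qquad X_P=Uv+(\xi_1-\xi_2)d+T,
\end{equation}
where $w=(w_3,\ldots,w_n)$ has sum zero, $T=\sum_{j\ge3}\xi_jw_j$, and
\[
H=\xi_1+\xi_2,\qquad \Delta=1-\frac{2k}n,\qquad U=H-\frac{2k}{n}=H-1+\Delta .
\]
Direct computation gives $\Prb(H=0)=\frac{\ell(\ell-1)}{n(n-1)}$, $\Prb(H=1)=2c$, and
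\[
a:=\Exp|U|=2c\Big(1+\Delta-\frac2n\Big),\qquad b:=\Exp U^2=2c\Big(1-\frac2n\Big).
\]
Let $T_j$ be the sum of the first $j$ terms in a random ordering of $w$. Given $(\xi_1,\xi_2)$, the vector $T$ is distributed as $T_{k-H}$. Also, $-T_j$ is distributed as $T_{n-2-j}$, and for $i<j$,
\begin{equation}\label{mart}
\Exp(T_i\mid T_j)=\frac ij\,T_j,\qquad\Exp(T_j\mid T_i)=\frac{n-2-j}{n-2-i}\,T_i .
\end{equation}

\subsection{The first case}
\begin{lemma}\label{lem_case1}
If $\|x_1-x_2\|\ge2-o(1)$, then $P=(d,-d,0,\ldots,0)$ for large $n$.
\end{lemma}
\begin{proof}
Let $\tau=\|d\|\ge1-o(1)$, and let $W=Uv+T$, which is the sample sum of $P-u_-d$. Put $e=\Exp(f\one_{H\ne1})=\Exp(\|W\|\one_{H\ne1})$. Given $H=1$, the sign $\xi_1-\xi_2$ is symmetric and independent of $W$. The triangle inequality therefore gives $\mu-e=\Exp(f\one_{H=1})\ge2c\tau$, and so $e=o(c)$.

Since $\Prb(H=0)\ge1/5$, we have $\Exp\|T_k-\frac{2k}nv\|\le5e$. Jensen's inequality gives $\frac{2k}n\|v\|\le5e$. Hence $\Exp\|T_k\|\le10e$, and $\Exp\|T_{k-1}\|\le20e$ by~\eqref{mart}. As $c\le k/n$, it follows that
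\[
\Exp\|W\|\le e+2c\big(\|v\|+\Exp\|T_{k-1}\|\big)\le26e .
\]
By Theorem~\ref{thm_all}, $\Exp\|W\|^2\le\kappa(26e)^2=o(1)\,e$. On the other hand, $|f-\tau\one_{H=1}|\le\|W\|$, so
\[
\Exp\|W\|^2\ge\mu-2\tau(\mu-e)+2c\tau^2\ge\mu(1-\tau)^2+2\tau e\ge2\tau e .
\]
Thus $e=0$ for large $n$. Then $W=0$, which means that $P=u_-d$.
\end{proof}

In this case $\Lambda(P)=2c$. The assumption $\Lambda(P)\le\gamma$ then forces $n\ge2k+2$, so $P$ is of the listed form, a contradiction.

\subsection{The second case}
Now suppose that $\|x_1+x_2\|\ge2-o(1)$, so that $\|v\|\ge1-o(1)$. Since $\Exp(X_P\mid H)=Uv$, we have $a\|v\|\le\mu\le2c$. This forces
\[
\Delta\to0,\qquad\|v\|\to1,\qquad\mu-a\|v\|\to0 .
\]
In particular, each of $2c$, $a$ and $\gamma$ tends to $1/2$. We now abandon the normalization $\Exp f=\Exp f^2$, and rescale $P$ so that $\|v\|=1$.

Choose a functional $\varphi$ of norm one with $\varphi(v)=1$. The function $N(x)=\|x\|-\varphi(x)$ is non-negative and sublinear, and $N(v)=0$. Hence $N(tv+x)$ is non-increasing in $t$. Let $\sigma=1$ if $H\ge1$ and $\sigma=-1$ if $H=0$, so that $\sigma U=|U|$. In this subsection we put
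\[
W=(\xi_1-\xi_2)d+T,\qquad Z=\varphi(W),\qquad r=N(\sigma X_P),\qquad e=\Exp r,\qquad e_j=\Exp(r\mid H=j).
\]
Then $W$ is the sample sum of $(d,-d,w_3,\ldots,w_n)$, and $0\le r\le2\|W\|$. Since $f=|U|+\sigma Z+r$ and $\Exp(Z\mid H)=0$, we have
\begin{equation}\label{moments}
\Exp f=a+e,\qquad\Exp f^2=b+2\,\Exp(|U|r)+\Exp(r+\sigma Z)^2 .
\end{equation}
In particular $e\to0$. We also have
\begin{equation}\label{middle}
\max\{\|d\|,\Exp\|T_{k-1}\|\}\le\Exp(\|W\|\mid H=1)\le\Exp(f\mid H=1)+\Delta=2\Delta+e_1 .
\end{equation}

\begin{lemma}\label{lem_local}
We have $\Exp(r+\sigma Z)^2\le\Exp\|W\|^2=O((\Delta+e)^2)$, and
\begin{equation}\label{key}
a^2-\gamma b+\big(\tfrac12-o(1)\big)e\le\gamma\,\Exp(r+\sigma Z)^2 .
\end{equation}
\end{lemma}
\begin{proof}
The first inequality holds because $|r+\sigma Z|=\big|f-|U|\big|\le\|W\|$. By~\eqref{mart}, both $\Exp\|T_k\|$ and $\Exp\|T_{k-2}\|$ are at most $2\,\Exp\|T_{k-1}\|$. So~\eqref{middle} gives $\Exp\|W\|=O(\Delta+e)$, and Theorem~\ref{thm_all} gives the bound on $\Exp\|W\|^2$.

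For~\eqref{key}, observe that
\[
e_0=\Exp N((1-\Delta)v+T_{\ell-2}),\qquad e_1\ge\Exp N(\Delta v+T_{k-1}),\qquad e_2=\Exp N((1+\Delta)v+T_{k-2}).
\]
For $j\in\{k-2,\ell-2\}$, formula~\eqref{mart} gives $T_j=\beta\,\Exp(T_{k-1}\mid T_j)$ with $\beta=1+o(1)$. Since $1\pm\Delta\ge\beta\Delta$, the monotonicity of $N$ in the direction $v$ and Jensen's inequality give $e_0,e_2\le(1+o(1))e_1$.

As $\Prb(H=1)\to1/2$, it follows that $\Exp(r\one_{H\ne1})\le(\frac12+o(1))e$. Since $|U|\le\one_{H\ne1}+\Delta$, we get $2\,\Exp(|U|r)\le(1+o(1))e$. Now insert~\eqref{moments} in $(\Exp f)^2\le\gamma\,\Exp f^2$, and use $2a\to1$ and $\gamma\to1/2$.
\end{proof}

We have $a^2-\gamma b\ge a^2-2cb\ge8c^2(\Delta-1/n)$. Since $e\to0$, Lemma~\ref{lem_local} implies
\begin{equation}\label{crude}
\frac e3+8c^2\Big(\Delta-\frac1n\Big)\le O(\Delta^2).
\end{equation}
If $n\ge2k+2$, then $\Delta-1/n\ge\Delta/2>0$, and~\eqref{crude} contradicts $\Delta\to0$.

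If $n=2k$, then $\Delta=0$ and $a^2=\gamma b$, so Lemma~\ref{lem_local} gives $e=O(e^2)$. Hence $e=0$ and $W=0$ for large $n$. Thus $P=u_+v$, which is of the listed form, a contradiction.

There remains the case $n=2k+1$. Here $\Delta=1/n$, and the terms of order $n^{-2}$ must be computed exactly. Put
\[
\rho=\frac{k-1}k,\qquad A=\Delta+Z,\qquad B=\Delta-\rho Z,\qquad b_1=\frac{4c(n-2)}{n^2(n-3)},
\]
and write $\Exp_1$ for expectation conditional on $H=1$. A direct calculation shows that
\begin{equation}\label{ident}
a^2=\gamma(b+b_1).
\end{equation}
The following lemma is not asymptotic. It holds for every population with $n=2k+1\ge5$ and $\|v\|=1$.

\begin{lemma}\label{lem_odd}
We have
\[
\frac{\Exp Z^2}{n^2b_1}+\frac{\rho(k-1)}{2k-1}\varphi(d)^2+\Exp_1(AB)^+
=\frac1{n^2}+\Exp_1(AB)^-\le\frac1{n^2}+\Big(\frac1n+\max|Z|\Big)e_1 .
\]
\end{lemma}
\begin{proof}
The formula for the variance of a sample sum gives
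\[
\Exp Z^2=c\Big(2\varphi(d)^2+\sum_j\varphi(w_j)^2\Big),\qquad
\Exp_1Z^2=\varphi(d)^2+\frac{k}{2(2k-1)}\sum_j\varphi(w_j)^2 .
\]
So the first two terms in the statement add up to $\rho\,\Exp_1Z^2$. The equality now follows from $\Exp_1(AB)=\Delta^2-\rho\,\Exp_1Z^2$.

On $\{H=1\}$ we have $r=f-A\ge2A^-$, so $\Exp_1A^-\le e_1/2$. Given a sample with $H=1$, form a second one as follows. Choose uniformly $k-1$ of the $k$ unsampled indices in $\{3,\ldots,n\}$, and independently interchange $\xi_1$ and $\xi_2$ with probability $(1+\rho)/2$. The second sample is again uniform on $\{H=1\}$, and its value of $A$ has conditional mean $B$. By Jensen's inequality, $\Exp_1B^-\le\Exp_1A^-\le e_1/2$. It remains to use $(AB)^-\le A^-|B|+B^-|A|$.
\end{proof}

By~\eqref{crude} and Lemma~\ref{lem_local}, $\Exp\|W\|^2=O(n^{-2})$. Every real population $y$ satisfies $\max|X_y|^2\le n|y|_2^2=\frac nc\Exp X_y^2$. Applying this to the images of $W$ under all functionals of norm one, we get $\max\|W\|=O(n^{-1/2})$. Thus $r$ and $Z$ tend to zero uniformly, and $\Exp(r+\sigma Z)^2=\Exp Z^2+o(1)\,e$. Now~\eqref{key},~\eqref{ident} and Lemma~\ref{lem_odd} give
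\[
\big(\tfrac12-o(1)\big)e\le\gamma(\Exp Z^2-b_1)\le o(1)\,e .
\]
Hence $e=0$ and $\Exp Z^2=b_1$ for large $n$. By Lemma~\ref{lem_odd} again, $\varphi(d)=0$ and $AB=0$ on $\{H=1\}$.

It follows that $\varphi(T_{k-1})$ takes only the values $-\Delta$ and $\Delta/\rho$. Since its mean is zero, it takes the former with probability $k/(2k-1)$. The list $\varphi(w_3),\ldots,\varphi(w_n)$ cannot contain two disjoint pairs of unequal entries, because exchanges within these pairs would produce three different sums. So all of its entries but one are equal, and we may assume that the exception is $\varphi(w_3)$. Comparing probabilities, we see that $\varphi(T_{k-1})=-\Delta$ exactly when the index $3$ is not sampled.

Therefore $f=A+r=0$ whenever $H=1$ and $\xi_3=0$. In other words, the sum of either of $x_1,x_2$ and any $k-1$ of $x_4,\ldots,x_n$ is zero. This gives $x_4=\cdots=x_n=-x$ and $x_1=x_2=(k-1)x$ for some vector $x$, and then $x_3=0$. So $P$ is of the listed form. This last contradiction proves Theorem~\ref{thm_main}.\qed

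\section{Concluding remarks}\label{sec_end}
For real populations with $n\ge200$ and $|n-2k|\ge2$, our result reads
\[
\Exp|X_P|\ge\sqrt2\cdot\frac{k(n-k)}{n(n-1)}\cdot\Big(\sum_{i=1}^nx_i^2\Big)^{1/2},
\]
with equality at the top element of the majorization order considered in~\cite{AKP}.

For small $n$, the two-valued populations at the bottom of that order can do better. When $(n,k)=(6,2)$, the population $(1,1,1,-1,-1,-1)$ has $\Lambda=2/5$. It attains the bound of Theorem~\ref{thm_all}, whereas $\gamma(6,2)=8/15$. When $(n,k)=(12,4)$, the population $(3,3,3,-1,\ldots,-1)$ has $\Lambda=392/825$, whereas $\gamma(12,4)=400/825$. Hence the least admissible $n_0$ is at least $13$. We do not know its value, nor whether real populations minimize $\Lambda$ for every pair $(n,k)$.

\appendix
\section{An explicit threshold for real populations}\label{app}

\begin{proposition}
If $n\ge200$ and $1\le k\le n/2$, then every real population satisfies~\eqref{main}.
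\end{proposition}
\begin{proof}
The case $n=2k$ is Theorem~\ref{thm_IX}, so let $\ell>k$. Then $\varepsilon\le1/100$. We may assume that $P\neq0$ and $\Lambda(P)\le2c$. Scale $P$ so that $\Exp|X_P|=\Exp X_P^2=\mu$. By Theorem~\ref{thm_all} and~\eqref{third},
\[
1.98\le|P|_2^2\le2,\qquad\Exp\psi(X_P)\le\kappa\mu^2-\mu\le c/50 .
\]
By Lemma~\ref{lem_lattice}, after a permutation, the squared distance from $P$ to one of the lines $\mathbb Ru_-$ and $\mathbb Ru_+$ is at most $0.037|P|_2^2$.

We use the decomposition~\eqref{decomp}, which is now orthogonal. Theorem~\ref{thm_all}, applied to $w$ with the sample or its complement, gives
\begin{equation}\label{Tj}
\Exp|T_j|\ge1.4\,\frac{j(n-2-j)}{(n-2)(n-3)}\,|w|_2 .
\end{equation}

Suppose first that $P$ is close to $\mathbb Ru_-$. Rescale so that $|P|_2^2=2$, and define $\eta\ge0$ by
\[
\eta^2=1-d^2=(1-2/n)v^2+|w|_2^2/2\le0.037 .
\]
Then $1-|d|\le0.099\eta$. Let $\beta=|v|\,\Exp(|U|\one_{H\ne1})=2c(1-2/n)|v|$. By Jensen's inequality, the triangle inequality, the bound $\Prb(H=0)\ge1/4$ and~\eqref{Tj},
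\[
\Exp(|X_P|\one_{H\ne1})\ge\max\{\beta,\ 0.34\,c|w|_2-\beta\}.
\]
If $|v|\ge\eta/10$, then the first term in the maximum is at least $2c\cdot0.099\eta$. Otherwise $|w|_2\ge1.4\eta$, and the second term is at least that large. Since $\Exp(|X_P|\one_{H=1})\ge2c|d|$, we get $\Exp|X_P|\ge2c$. Hence $\Lambda(P)\ge2c\ge\gamma$.

Suppose next that $P$ is close to $\mathbb Ru_+$. Rescale so that $v=1$, and use the notation of~\eqref{moments} with $\varphi$ the identity. The number $\omega=(2d^2+|w|_2^2)^{1/2}$ is at most $0.28$. We have $\Exp|X_P|\ge a+2ce_1$ and $\Exp X_P^2=b+\Exp Z^2=b+c\omega^2$. So $\Lambda(P)\le2c$ implies
\begin{equation}\label{app1}
2\Delta-\frac2n+2e_1\le\frac{\omega^2}2\le0.14\,\omega .
\end{equation}
In particular $\Delta\le0.025$, and~\eqref{Tj} gives $\Exp|T_{k-1}|\ge0.348|w|_2$. By~\eqref{middle}, $\omega\le3.21(2\Delta+e_1)$. Substituting this in~\eqref{app1}, we find that
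\[
1.1\Delta+1.55e_1\le2/n .
\]
Since $n\Delta$ is a positive integer, it follows that $n=2k+1$, $e_1\le0.6/n$ and $\omega\le8.4/n$.

A subset sum of a real population is at most half of its $\ell_1$-norm in absolute value, so $\max|Z|\le\frac12\sqrt n\,\omega\le0.3$. Lemma~\ref{lem_odd} now gives $\Exp Z^2\le b_1+1.3\,ce_1$. Since $4a>1.3$ and $\gamma\le1$, identity~\eqref{ident} yields
\[
(\Exp|X_P|)^2\ge a^2+4ace_1\ge\gamma(b+b_1+1.3\,ce_1)\ge\gamma\,\Exp X_P^2 .\qedhere
\]
\end{proof}

\end{document}
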